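# An Exact Stabilizability Condition for Networked Predictive Control of Linear Systems with Several Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a networked loop with several actuators, an actuator that receives a new input plan does not know which packets have recently reached the others. We determine what this uncertainty costs for continuous time linear plants with independent Poisson packet arrivals, constant delays, acknowledgements sent over the sensor link, and packets of unrestricted size. Mean square stabilizability, with all protocols admitted, is equivalent to a bound on the sensor rate and a weighted Hautus test. The weights are elementary functions of the rates and delays. A stochastic model predictive controller with long horizons and no terminal conditions attains this limit, while prediction consistent protocols in general do not. For globally Lipschitz nonlinear plants, the test applied to the linearization characterizes local mean square contraction.

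## I. Introduction

Predictive controllers compensate for delays and dropouts by sending whole input functions to a buffer at the actuator. The usual protocols enforce *prediction consistency*: a plan is applied only if it was computed from the true input history [2], [3]. For such protocols, Grüne, Pannek and Worthmann [1] showed that a stability condition for model predictive control (MPC) with a short control horizon also covers a range of time varying ones. Their work concerns one actuator and bounded gaps between updates. It leads to two basic questions. How much delay and loss can be compensated at all? And is consistency the right requirement?

For one actuator behind an erasure link, the limit over all protocols is known [4]. Optimal controllers under instantaneous acknowledgements are given in [5], and for buffered input sequences in [6]. For several links, there are matrix inequality conditions under perfect acknowledgements [7], and a majorization condition when a common decoder receives all links [8]. Delay combined with multiplicative noise is treated in [9] for a single decision maker. None of these settings contains the difficulty that arises when separate actuators learn of each other's packets late. A correction sent to two of them may be carried out twice, once, or not at all. This is a quantitative form of the coordinated attack problem [10].

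The goal of this paper is the exact stabilizability condition in this situation, for linear plants, independent Poisson links and constant delays. Packet contents and actuator logic are unrestricted. For example, let $\dot x=ax+u_1+\dots+u_m$ with $a>0$, let each actuator receive packets at rate $\lambda$ with round trip time $\tau$, and let no measurement be lost. Then mean square stabilization is possible if and only if
$$\lambda\,\big(1+(m-1)e^{-2a\tau}\big)>2a .$$
For $\tau>0$, a protocol in which each update must be based on the true contents of all buffers needs $\lambda>2a$, however large $m$ is. Theorem 5 gives the condition for arbitrary linear plants, unequal links and a lossy sensor link. To our knowledge, it is new already for a scalar plant with two actuators.

Our protocol treats each random event separately, according to who knows about it. This idea comes from partially nested team problems with additive noise [11], [12]. The converse uses a random vector that is orthogonal to every correction any actuator can make. The step from scalar to general plants uses the geometry of the Brascamp–Lieb inequalities [13].

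Section II describes the network and Section III collects the tools. The stabilizability condition and its consequences are proved in Section IV. Examples and conclusions follow in Sections V and VI.

## II. Problem setting

We consider an unconstrained plant $\dot x=f(x,u_1,\dots,u_m)$ with $x(0)=x_0\in\mathbb R^n$ and $f(0,0)=0$. Actuator $i$ applies the vector $u_i$. Except in Proposition 9, the plant is linear:
$$\dot x(t)=Ax(t)+\sum_{i=1}^m B_iu_i(t). \tag{1}$$
Clocks are synchronized. Each actuator has a buffer and may compute, but it neither measures the state nor communicates directly with the other actuators.

The sensor sends time stamped *reports* to the controller. The report with stamp $t$ contains the state up to time $t$ and acknowledges all packets delivered to the actuators before $t$. The stamps of the reports that get through form a Poisson process $N_0$ of rate $\nu>0$. Let $\sigma(t)$ be the latest such stamp in $[0,t]$, with $\sigma(t)=-\infty$ if there is none. We admit $\nu=\infty$, meaning $\sigma(t)=t$. Formulas containing $\nu$ are then read as limits.

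The *packet* $(i,t)$ is computed for actuator $i$ from the received reports with stamps up to $t$. We call $t$ its stamp. Unless it is lost, it is delivered at time $t+\tau_i$. Here $\tau_i\ge0$ is the sum of the sensor, computing and actuator delays. The stamps of the packets delivered on link $i$ form a Poisson process $N_i$ of rate $\lambda_i>0$. The processes $N_0,\dots,N_m$ are independent.

On receiving $(i,t)$, the actuator can know the fate of $(j,s)$ exactly if $(j,s)$ *precedes* $(i,t)$ in the following sense:
$$(j,s)\prec(i,t)\quad:\Longleftrightarrow\quad (j=i\text{ and }s<t)\ \text{ or }\ s+\tau_j<\sigma(t).$$
Since $\sigma$ is nondecreasing and $\sigma(t)\le t$, this relation is transitive and implies $s<t$. It is a causal order in the sense of [14].

**Definition 1.** Let $x_0$ be given.

(i) A process $\eta_i(t)$ is *known to actuator $i$* if it is a Borel function of $t$, of $N_0$ on $[0,t]$, and of the set of delivered packets preceding $(i,t)$. It is an *update process* if it also vanishes whenever $\sigma(t)=-\infty$.

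(ii) An input $u$ is *admissible* if $\mathbb E\int_0^T|u|^2dt<\infty$ for all $T$ and
$$u_i=\int_0^\infty\Delta_i(t)\,dN_i(t),$$
where $\Delta_i$ is an update process whose value $\Delta_i(t)$ is an input function vanishing before time $t+\tau_i$.

(iii) A delivered packet $(i,t)$ is *accepted* if $\Delta_i(t)\ne0$. An admissible input is *prediction consistent* if the accepted packets are almost surely totally ordered by $\prec$.

Part (ii) covers every deterministic protocol, linear or not, in which an actuator applies zero as long as it has no information on $x_0$. Indeed, after each delivery the actuator has a plan, namely what it will do if nothing further arrives, and $\Delta_i(t)$ is the change of this plan. The state measurements need not be listed in (i), because they are functions of $x_0$ and of the listed data.

Part (iii) is our extension of the consistency concept of [1] to several actuators. It requires each change of a plan to be made with knowledge of all earlier changes. For $m=1$ it is no restriction.

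Admissible inputs can be *restarted* at any deterministic time $t_0$. All plans are cut off at $t_0$, and a new input, depending linearly on $x(t_0)$, is built from the reports and packets stamped after $t_0$. The first such report reveals $x(t_0)$, and the network after $t_0$ is an independent copy of the original one.

## III. Recap

Throughout, $K$ denotes constants whose value may change. Let $\mathcal F_t$ be generated by all of $N_0$ and by $N_1,\dots,N_m$ on $[0,t]$. The processes $M_i(t)=N_i(t)-\lambda_it$ are orthogonal martingales. For predictable square integrable integrands, their integrals have mean zero given $\mathcal F_0$ and satisfy the isometry [15]
$$\mathbb E\Big\langle\sum_i\int_0^Tg_i\,dM_i,\sum_i\int_0^Th_i\,dM_i\Big\rangle=\sum_i\lambda_i\int_0^T\mathbb E\langle g_i,h_i\rangle\,dt. \tag{2}$$
Processes known to an actuator are predictable. All these integrals are also pathwise Stieltjes integrals.

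We will use linear equations of the form
$$\eta_i(t)=g_i(t)+\sum_j\int_{(j,s)\prec(i,t)}k_{ij}(t,s)\,\eta_j(s)\,dM_j(s), \tag{3}$$
where $g_i(t)$ and $k_{ij}(t,s)$ are locally bounded and depend on the network only through $N_0$ on $[0,t]$. On $[0,T]$, the Picard series of (3) is dominated by $K^{1+N_1(T)+\dots+N_m(T)}$. Hence (3) has a solution with locally bounded second moments. By transitivity of $\prec$, each Picard iterate is known to actuator $i$, and so is $\eta_i$.

The admissible inputs form a closed subspace of $L^2(\Omega\times[0,T])$, and their updates are square integrable. To see this, let $\|\cdot\|$ be the norm of $L^2(0,T)$ and let $p(t)$ be the sum of the updates delivered on link $i$ with stamps before $t$. With probability at least $e^{-\lambda_iT}$, independently of $p(t)$ and $\Delta_i(t)$, this link delivers no stamp in $(t,T]$. Therefore
$$\mathbb E\|u_i\|^2\ge e^{-\lambda_iT}\,\mathbb E\|p(t)\|^2,\qquad \mathbb E\|u_i\|^2\ge\lambda_ie^{-\lambda_iT}\int_0^T\mathbb E\|p(t)+\Delta_i(t)\|^2dt,$$
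where the second bound follows by conditioning on the last delivered stamp. Together with (2), this shows that $\mathbb E\|u_i\|^2$ and $\int_0^T\mathbb E\|\Delta_i(t)\|^2dt$ bound each other up to constants.

The last tool is a variant of the reduction of Brascamp–Lieb data to geometric form [13]. We include a proof of the version we need. Let $R_1,\dots,R_m$ be subspaces of a finite dimensional real space $V\ne\{0\}$. Given an inner product, $\Pi_i$ denotes the orthogonal projection onto $R_i$. For a subspace $U\subset V^*$, put $d_i(U)=\dim\{\xi|_{R_i}:\xi\in U\}$.

**Lemma 2.** *Let $b_1,\dots,b_m>0$.*

*(a) If $\sum_ib_id_i(U)>\dim U$ for all $U\neq\{0\}$, then $\sum_ib_i\Pi_i\ge I$ for some inner product on $V$.*

*(b) If $\sum_ib_i\dim R_i\le\dim V$, then there is a linear map $\pi$ onto a nonzero Euclidean space in which the projections $\bar\Pi_i$ onto $\pi R_i$ satisfy $\sum_ib_i\bar\Pi_i\le I$.*

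*Proof.* For a positive semidefinite quadratic form $P$ on $V$ let
$$S_i(P)(z)=\min_{y\in R_i}P(z-y),\qquad D_i(P)=P-S_i(P).$$
The map $S_i$ is monotone, and it is continuous on positive definite forms. The value $D_i(P)(z)$ is the squared $P$-length of the $P$-orthogonal projection of $z$ onto $R_i$. As a supremum of linear functions of $P$, it is homogeneous and lower semicontinuous in $P$.

Fix a positive definite form $Q$ and set $P_0=0$,
$$\Big(\sum_ib_i\Big)P_{k+1}=Q+P_k+\sum_ib_iS_i(P_k).$$
This sequence is increasing. If it is bounded, its limit $P$ is positive definite and satisfies $\sum_ib_iD_i(P)=P+Q$. Then $\sum_ib_i\Pi_i>I$ in the inner product $P$, and taking traces gives $\sum_ib_i\dim R_i>\dim V$.

If it is unbounded, let $P\ne0$ be a limit point of $P_k/\|P_k\|$. From $P_k\le P_{k+1}$ we get $\sum_ib_iD_i(P_k)\le P_k+Q$, hence $\sum_ib_iD_i(P)\le P$. The quotient map $\pi:V\to V/\ker P$ then has the property in (b). Taking traces gives $\sum_ib_id_i(U)\le\dim U$ for the annihilator $U$ of $\ker P$.

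The hypothesis of (a) excludes the second case, and that of (b) excludes the first. ∎

## IV. Results

Let $0\le r<\nu$. We call link $i$ *fast* at rate $r$ if $\lambda_i>r$, and give it the weight $w_i(r)=\infty$, with $\infty\cdot0=0$. Otherwise the link is *slow*, and we put
$$c_i=\frac{\lambda_i}{\lambda_i+(r-\lambda_i)e^{r\tau_i}},\qquad w_i(r)=c_i\Big(1-\frac r\nu(1-c_i)\Big). \tag{4}$$
Both numbers lie in $(0,1]$. The definition of $c_i$ is equivalent to
$$\frac{\lambda_i}{r}\big(1-e^{-r\tau_i}\big)+\frac{\lambda_ie^{-r\tau_i}}{rc_i}=1. \tag{5}$$

We first study a problem without dynamics, in which the actuators have to share a given correction. Let $V$ be Euclidean, with subspaces $R_i$, and let $z\in V$. An *allocation* is a family of locally square integrable update processes $\eta_i(t)\in R_i$. Its error is
$$e(T)=z-\sum_i\int_0^T\eta_i\,dN_i .$$

For a packet $v=(j,s)$, let $s+\theta_v$ be the first stamp of $N_0$ after $s+\tau_j$. At this stamp the fate of $v$ becomes *public*: later packets on all links are preceded by $v$, whereas earlier packets on other links are not. The variable $\theta_v-\tau_j$ is exponential with rate $\nu$, and zero if $\nu=\infty$. It is independent of everything known to actuator $j$ at $v$.

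**Proposition 3.** *Let $0<r<\nu$ and $0<b_i<w_i(r)$, and suppose that $H:=\sum_ib_i\Pi_i\ge I$. Then there is an allocation, linear in $z$, such that $\mathbb E|e(T)|^2\le Ke^{-rT}|z|^2$ for all $T\ge0$.*

*Proof.* Each deviation $\eta_j\,dM_j$ from the expected delivery is worked off by actuator $j$ alone until it becomes public. The remainder is then shared by all actuators.

For a slow link $j$ let
$$\varphi_j(h)=\begin{cases}1-\frac{\lambda_j}{r}(1-e^{-rh}),&h\le\tau_j,\\[2pt] \varphi_j(\tau_j)\,e^{-rc_j(h-\tau_j)},&h>\tau_j.\end{cases}$$
For a fast link let $\varphi_j(h)=e^{-rh}$ and, in this proof only, replace $\theta_v$ by $\infty$. For $v=(j,s)$ define
$$\rho_v(h)=\varphi_j(\min\{h,\theta_v\})\,e^{-r(h-\theta_v)_+},\qquad \rho_0(t)=e^{-r(t-\theta_0)_+},$$
where $\theta_0$ is the first stamp of $N_0$. Now let
$$q(t)=-\rho_0'(t)z+\sum_j\int_{t-s>\theta_v}\rho_v'(t-s)\,\eta_j(s)\,dM_j(s),$$
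$$\lambda_i\eta_i(t)=b_i\Pi_iH^{-1}q(t)+\int_{0<t-s\le\theta_{(i,s)}}\varphi_i'(t-s)\,\eta_i(s)\,dM_i(s). \tag{6}$$
This system has the form (3). Its solution lies in $R_i$ and vanishes before $\theta_0$, so it is an allocation. Sum (6) over $i$, use $\sum_ib_i\Pi_iH^{-1}=I$, and integrate over $[0,T]$. Since $\rho_0(0)=\rho_v(0)=1$, Fubini's theorem gives
$$e(T)=\rho_0(T)z-\sum_j\int_0^T\rho_v(T-s)\,\eta_j(s)\,dM_j(s). \tag{7}$$

Put $y_i(t)=\mathbb E|\lambda_i\eta_i(t)|^2/b_i$. The two terms on the right of (6) are orthogonal by (2). Moreover,
$$\sum_ib_i|\Pi_iH^{-1}q|^2=\langle q,H^{-1}q\rangle\le|q|^2 .$$
Using (2) again, together with the independence of $\theta_v$ and $\eta_j(s)$, we obtain
$$\sum_iy_i(t)\le\mathbb E\rho_0'(t)^2\,|z|^2+\sum_j\int_0^tk_j(t-s)\,y_j(s)\,ds, \tag{8}$$
where
$$k_j(h)=\lambda_j^{-1}\,\mathbb E\big[\rho_v'(h)^2(\mathbf 1_{h\le\theta_v}+b_j\mathbf 1_{h>\theta_v})\big].$$

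We claim that $\int_0^\infty e^{rh}k_j(h)\,dh<1$. For a fast link the integral is $r/\lambda_j$. For a slow link, omitting the index $j$, it is
$$\frac\lambda r(1-e^{-r\tau})+\frac{e^{r\tau}\varphi(\tau)^2}{\lambda}\cdot\frac{r^2c^2+br\nu}{\nu-r+2rc}.$$
For $b=w(r)$ the last fraction equals $rc$. By (5) we have $\varphi(\tau)=\lambda e^{-r\tau}/(rc)$, and the whole expression then equals one. Since $b<w(r)$, the claim follows.

We also have $\int_0^\infty e^{rt}\,\mathbb E\rho_0'(t)^2dt=r\,\mathbb Ee^{r\theta_0}<\infty$, because $r<\nu$. Multiplying (8) by $e^{rt}$ and integrating over bounded intervals thus yields
$$\sum_i\int_0^\infty e^{rt}y_i(t)\,dt\le K|z|^2 .$$
Finally, $\mathbb E\rho_v(h)^2\le Ke^{-rh}$. This is clear for fast links. For slow links it follows from $\rho_v(h)^2\le e^{r\theta_v}e^{-rh}$, and the same argument applies to $\rho_0$. Applying (2) to (7) completes the proof. ∎

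The next proposition shows that the weights (4) cannot be improved by any allocation.

**Proposition 4.** *Let $0<r<\nu$ and $z\ne0$. Suppose that $R_i=\{0\}$ for all fast links and that $\sum_iw_i(r)\Pi_i\le I$. Then*
$$\limsup_{T\to\infty}\ e^{rT}\inf\mathbb E|e(T)|^2>0,$$
*where the infimum is taken over all allocations, separately for each $T$.*

*Proof.* All sums run over the slow links. Write $w_j=w_j(r)$ and $\beta_j=r(1-c_j)$, so that $w_j=c_j(1-\beta_j/\nu)$. For $v=(j,s)$ let
$$\Lambda_v(h)=\begin{cases}e^{\beta_j(h-\tau_j)_+},&h<\theta_v,\\ (1-\beta_j/\nu)\,e^{\beta_j(\theta_v-\tau_j)},&h\ge\theta_v.\end{cases}$$
Between $\tau_j$ and $\theta_v$, its growth at rate $\beta_j$ compensates a jump of relative size $-\beta_j/\nu$ occurring at rate $\nu$. Hence $t\mapsto\Lambda_v(t-s)$ is a martingale of mean one in the filtration of $N_0$. Using (3), define
$$\psi_i(t)=z-\sum_j\int_{v\prec(i,t)}\Lambda_v(t-s)\,\Pi_j\psi_j(s)\,dM_j(s), \tag{9}$$
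$$\Psi(T)=z-\sum_j\int_0^T\Lambda_v(T-s)\,\Pi_j\psi_j(s)\,dM_j(s).$$

*Step 1: Orthogonality.* Fix $i$ and $t\le T$, and let $D=\{v:v\prec(i,t)\}$. Condition on all of $N_0$ and on the deliveries in $D$. The deliveries outside $D$ are still Poisson, so the part of the integral in $\Psi(T)$ outside $D$ has conditional mean zero. The part over $D$ is determined by the conditioning, since $\prec$ is transitive. Averaging next over $N_0$ after time $t$ replaces $\Lambda_v(T-s)$ by $\Lambda_v(t-s)$. Thus $\psi_i(t)$ is the conditional expectation of $\Psi(T)$ given the data in Definition 1(i).

For any allocation, $dN_i=\lambda_i\,dt+dM_i$ and (2) now give
$$\mathbb E\Big\langle\Psi(T),\int_0^T\eta_i\,dN_i\Big\rangle=\lambda_i\int_0^T\Big(\mathbb E\langle\psi_i,\eta_i\rangle-\mathbb E\big[\Lambda_{(i,t)}(T-t)\langle\Pi_i\psi_i,\eta_i\rangle\big]\Big)dt .$$
The integrand vanishes, because $\eta_i\in R_i$ and the factor $\Lambda_{(i,t)}(T-t)$ is independent of $(\psi_i(t),\eta_i(t))$ with mean one. Hence $\mathbb E\langle\Psi(T),e(T)\rangle=|z|^2$, and
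$$\mathbb E|e(T)|^2\ge\frac{|z|^4}{\mathbb E|\Psi(T)|^2}. \tag{10}$$

*Step 2: Growth of $\Psi$.* Put $y_i(t)=w_i\,\mathbb E|\Pi_i\psi_i(t)|^2$. A packet $(j,s)$ that is not yet public enters (9) only for $i=j$. For public packets and for $z$ we use $\sum_iw_i\Pi_i\le I$. By (2),
$$\sum_iy_i(t)\le|z|^2+\sum_j\int_0^t\tilde k_j(t-s)\,y_j(s)\,ds, \tag{11}$$
where
$$\tilde k_j(h)=\lambda_j\,\mathbb E\big[\Lambda_v(h)^2(\mathbf 1_{h<\theta_v}+w_j^{-1}\mathbf 1_{h\ge\theta_v})\big].$$
Omitting the index, we compute
$$\int_0^\infty e^{-rh}\tilde k(h)\,dh=\frac\lambda r(1-e^{-r\tau})+\frac{\lambda e^{-r\tau}}{\nu+r-2\beta}\Big(1+\frac{\nu(1-\beta/\nu)^2}{rw}\Big).$$
The last bracket equals $(\nu+r-2\beta)/(rc)$, so the integral is one by (5).

For $0<\varepsilon\le1$ we have $1-e^{-\varepsilon h}\ge\varepsilon(1-e^{-h})$. Hence $\int_0^\infty e^{-(r+\varepsilon)h}\tilde k_j\,dh\le1-\varepsilon/K$, and (11) implies
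$$\sum_i\int_0^\infty e^{-(r+\varepsilon)t}y_i(t)\,dt\le K/\varepsilon .$$
Since $w_j\le1$, we have $\lambda_j\mathbb E\Lambda_v(h)^2\le\tilde k_j(h)$. Applying (2) to $\Psi$ therefore gives
$$\int_0^\infty e^{-\varepsilon T}\,e^{-rT}\,\mathbb E|\Psi(T)|^2\,dT\le K/\varepsilon$$
with $K$ independent of $\varepsilon$. Consequently $e^{-rT}\mathbb E|\Psi(T)|^2$ does not tend to infinity, and the assertion follows from (10). ∎

We now combine the two propositions. Statement (ii) below is the exponential controllability assumption of [1] for the running cost $|x|^2+|u|^2$, taken in the mean and across the network.

**Theorem 5.** *For the plant (1) and the network of Section II, the following are equivalent.*

*(i) For each $x_0$ there is an admissible input with $\mathbb E|x(t)|^2\to0$.*

*(ii) There are $C,\mu>0$ and admissible inputs, linear in $x_0$, with*
$$\mathbb E\big[|x(t)|^2+|u(t)|^2\big]\le Ce^{-\mu t}|x_0|^2,\qquad t\ge0 .$$

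*(iii) Every eigenvalue $\zeta$ of $A$ with $a=\operatorname{Re}\zeta\ge0$ satisfies $2a<\nu$ and*
$$\sum_{i=1}^mw_i(2a)\,\dim(B_i^\top U)>\dim U \tag{12}$$
*for all nonzero complex subspaces $U\subset\ker(A^\top-\zeta I)$.*

*Proof.* Clearly (ii) implies (i).

*(i) implies (iii).* With probability $e^{-\nu t}$ no report with stamp in $[0,t]$ gets through, and then $u=0$ on $[0,t]$. Hence $\mathbb E|x(t)|^2\ge e^{-\nu t}|e^{At}x_0|^2$, which forces $2a<\nu$.

Suppose that $U$ violates (12), and let $k=\dim U$. Let the rows of $G\in\mathbb C^{k\times n}$ be a basis of $U$, so that $GA=\zeta G$. Then $GB_i=0$ for every link that is fast at rate $2a$. If all links are fast, then $Gx(t)=e^{\zeta t}Gx_0$, contradicting (i). Otherwise $a>0$.

Regard $V=\mathbb C^k$ and the complex ranges $R_i$ of $GB_i$ as real spaces. This doubles all dimensions, so Lemma 2(b) applies to the slow links with $b_i=w_i(2a)$ and provides a map $\pi$. After multiplying $G$ by the imaginary unit if necessary, there is $x_0\in\mathbb R^n$ with $z=\pi Gx_0\neq0$. For every admissible input,
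$$\pi\big(e^{-\zeta T}Gx(T)\big)=z+\sum_i\int_0^T\pi\Big(\int_0^Te^{-\zeta s}GB_i\,\Delta_i(t)(s)\,ds\Big)dN_i(t).$$
The right side is the error of an allocation for the subspaces $\pi R_i$. The left side is at most $Ke^{-aT}|x(T)|$ in norm. Proposition 4 with $r=2a$ gives $\limsup_T\mathbb E|x(T)|^2>0$, contradicting (i).

*(iii) implies (ii).* Let $\mathcal R_i$ be the reachable subspace of $(A,B_i)$. Split $\mathbb R^n=\bigoplus_aV_a$ into spectral subspaces of $A$ according to the real parts $a$ of the eigenvalues. Each $\mathcal R_i$ is $A$-invariant and splits accordingly.

Fix $a\ge0$, and take $V=V_a$ and $R_i=\mathcal R_i\cap V_a$. Only finitely many tuples of dimensions occur in (12). Hence (12) remains true with suitable finite numbers $0<b_i<w_i(2a)$ in place of the weights. Choose $r_a\in(2a,\nu)$ so close to $2a$ that $b_i<w_i(r_a)$ for all $i$.

We verify the hypothesis of Lemma 2(a). After complexification, a subspace $U\subset V_a^*$ lies in the corresponding spectral subspace of $A^\top$. We have $d_i(U)=\dim\big(U/(U\cap\mathcal R_i^\perp)\big)$, and $\mathcal R_i^\perp$ is $A^\top$-invariant. The map $F=A^\top-\zeta I$ induces a surjection
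$$U/(U\cap\mathcal R_i^\perp)\to FU/(FU\cap\mathcal R_i^\perp)$$
whose kernel contains the image of $U\cap\ker F$. Thus $\chi(U)=\sum_ib_id_i(U)-\dim U$ satisfies
$$\chi(U)\ge\chi(U\cap\ker F)+\chi(FU).$$
Apply this successively to the linear factors of the characteristic polynomial with $\operatorname{Re}\zeta=a$, whose product annihilates $U$. This bounds $\chi(U)$ from below by a sum of terms $\chi(U')$, where each $U'$ lies in an eigenspace and the dimensions add up to $\dim U$. For such subspaces $d_i(U')=\dim(B_i^\top U')$. Hence $\chi(U)>0$ for $U\ne\{0\}$.

Lemma 2(a) and Proposition 3 now give an allocation of the $V_a$-component of $x_0$ with error
$$\mathbb E|e_a(T)|^2\le Ke^{-r_aT}|x_0|^2 .$$
For $a<0$ use the zero allocation. Let $\eta_i(t)\in\mathcal R_i$ be the sum of these allocations over $a$.

Put $T'=T+\max_i\tau_i+1$. By reachability there are bounded matrix functions $\Gamma_i$, supported in $[T'-1,T']$, with
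$$\int e^{-As}B_i\Gamma_i(s)y\,ds=-y\qquad\text{for all }y\in\mathcal R_i .$$
Choose $\Delta_i(t)=\Gamma_i(\cdot)\eta_i(t)$ for $t\le T$ and zero otherwise. This input is admissible and yields
$$x(T')=e^{AT'}\sum_ae_a(T).$$
On $V_a$ the norm of $e^{AT'}$ is at most $K(T')^ne^{aT'}$. Since $r_a>2a$, we obtain $\mathbb E|x(T')|^2\le\frac12|x_0|^2$ for large $T$. For this fixed $T$, the second moments of $x$ and $u$ on $[0,T']$ are at most $K|x_0|^2$. Restarting at the multiples of $T'$ proves (ii). ∎

**Remark 6.** For $m=1$, condition (iii) says that $(A,B_1)$ is stabilizable and $2a<\min\{\nu,\lambda_1\}$, in analogy with [4]. The delay then plays no role. In general it enters only through links that are too slow to handle a mode alone. Condition (iii) remains necessary if packets are limited in size or acknowledgements are omitted, since this only shrinks the set of admissible inputs.

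The limit in Theorem 5 is also attained by receding horizon optimization. At each restart, let the controller minimize
$$\mathbb E\int_0^T\big(|x|^2+|u|^2\big)\,dt$$
over the admissible inputs, without terminal cost or constraint. The minimizer is unique and linear in the initial state, because the admissible inputs form a Hilbert space. It is applied for a control horizon $\delta_k$, and then the scheme is restarted.

**Corollary 7.** *If Theorem 5(iii) holds, there is $\underline\delta$ such that this scheme is exponentially stable in mean square for all $T\ge\underline\delta$ and all deterministic sequences $(\delta_k)\subset[\underline\delta,T]$.*

*Proof.* We use the tail estimate of [16]. Let $J(t)$ be the expected cost of the minimizer on $[t,T]$, and let $\gamma=C/\mu$. Restarting at $t$ with the input from Theorem 5(ii) is admissible. By optimality,
$$J(t)\le\gamma\,\mathbb E|x(t)|^2\le-\gamma J'(t),$$
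the second inequality holding almost everywhere. Hence $J(t)\le\gamma e^{-t/\gamma}|x_0|^2$. Variation of constants gives $\mathbb E|x(\delta)|^2\le KJ(\delta-1)$ for $1\le\delta\le T$, with $K$ independent of $T$. For large $\delta$ this is at most $\frac12|x_0|^2$. Between restarts the second moment grows by at most a constant factor. ∎

The next two propositions concern the price of prediction consistency and the extension to nonlinear plants.

**Proposition 8.** *Let all $\tau_i$ be positive. Then Theorem 5(i) can be achieved with prediction consistent inputs if and only if every eigenvalue $\zeta$ with $a=\operatorname{Re}\zeta\ge0$ satisfies $2a<\nu$ and*
$$\operatorname{rank}\big[\,\zeta I-A,\ (B_i)_{\lambda_i>2a}\,\big]=n. \tag{13}$$

*Proof.* The bound $2a<\nu$ is necessary by Theorem 5. If (13) fails, there is $\xi\ne0$ with $A^\top\xi=\zeta\xi$ and $B_i^\top\xi=0$ for all links that are fast at rate $2a$.

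Let $h=\min_i\tau_i$, and let $E_i$ be the event that actuator $i$ accepts a packet stamped in $(kh,(k+1)h]$. Packets on different links with stamps in this interval are incomparable under $\prec$. The events $E_i$ are therefore independent given $\mathcal F_{kh}$, and consistency makes them almost surely disjoint. So at most one of them has positive conditional probability. For a slow link, this probability is at most $1-e^{-2ah}$.

It follows that, with probability at least $e^{-2akh}$, no slow link accepts a packet stamped up to $kh$. On this event $\xi^\top x(kh)=e^{\zeta kh}\xi^\top x_0$. Hence $\mathbb E|\xi^\top x(kh)|^2\ge|\xi^\top x_0|^2$ for all $k$, which rules out (i).

Conversely, number the links so that $\lambda_1\ge\dots\ge\lambda_m$. By (13), for $a\ge0$ the $V_a$-component of $x_0$ can be written linearly as
$$\sum_{i:\,\lambda_i>2a}z_{a,i},\qquad z_{a,i}\in\mathcal R_i\cap V_a .$$
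Actuator $i$ makes the single update $\sum_az_{a,i}$. Actuator 1 uses its first delivered packet that is based on a report. Actuator $i+1$ uses its first delivered packet that is preceded by the one used by actuator $i$. These packets are totally ordered.

The stamp used by actuator $i$ is a constant plus a sum of independent exponential variables with rates at least $\min\{\nu,\lambda_i\}$. It exceeds $T$ with probability $O(e^{-rT})$ for each $r<\min\{\nu,\lambda_i\}$. Thus $\mathbb E|e_a(T)|^2\le Ke^{-r_aT}|x_0|^2$ with some $r_a>2a$. The end of the proof of Theorem 5 now applies, and restarting preserves the total order. ∎

**Proposition 9.** *Let $f$ be globally Lipschitz and differentiable at the origin, with linearization (1). Then Theorem 5(iii) holds if and only if there are $T,K_0>0$ and $\alpha\in(0,1)$ such that, for every sufficiently small $x_0$, some admissible input achieves*
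$$\mathbb E|x(T)|^2\le(1-\alpha)|x_0|^2,\qquad\mathbb E\int_0^T|u|^2dt\le K_0|x_0|^2 \tag{14}$$
*for the nonlinear plant.*

*Proof.* The linearization error of $f$ is at most $\kappa(|x|+|u|)\cdot(|x|+|u|)$, where $\kappa$ is bounded and nondecreasing with $\kappa(0+)=0$. Let $\tilde x$ solve (1) with the same initial value and input as $x$, and put $\Xi=(|\tilde x|+|u|)/|x_0|$. Gronwall's inequality gives
$$\frac{|x(T)-\tilde x(T)|}{|x_0|}\le K\int_0^T\kappa(|x_0|\Xi)\,\Xi\,dt. \tag{15}$$

Assume (iii), take the input from Theorem 5(ii), and choose $T$ with $Ce^{-\mu T}<1$. By linearity, $\Xi$ has a square integrable majorant independent of $x_0$. By dominated convergence, (15) tends to zero in $L^2$ as $x_0\to0$. This proves (14).

Conversely, fix $z\neq0$ and apply (14) to $x_0=z/k$, with inputs $u^k$ and solutions $x^k$. The sequence $ku^k$ is bounded in $L^2$, so a subsequence converges weakly to an admissible input $u$. The corresponding functions $\Xi$ are bounded in $L^2$, and $\kappa(|x_0|\Xi)\to0$ in $L^2$. Hence (15) tends to zero in $L^1$. The bounded sequence $kx^k(T)$ therefore converges weakly in $L^2$ to the solution of (1) at time $T$ for the data $z,u$. By weak lower semicontinuity, (14) holds for the linearization with every initial value $z$.

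For the linearization, the minimizer of
$$\mathbb E|x(T)|^2+\frac{\alpha}{2K_0}\,\mathbb E\int_0^T|u|^2dt$$
is linear in $z$ and has cost at most $(1-\alpha/2)|z|^2$. Restarting it at the multiples of $T$ gives Theorem 5(i), and hence (iii). ∎

## V. Example

Consider $\dot x=ax+u_1+\dots+u_m$ with $0<2a<\nu$ and identical links. Condition (12) reads $m\,w(2a)>1$, which for $\nu=\infty$ is the formula in the introduction. Table I lists the resulting critical rates. With prediction consistency the critical rate is $1$ for every $m$ and every $\tau>0$.

| $m$ | $\nu$ | $\tau=0$ | $\tau=0.5$ | $\tau=1$ | $\tau=2$ |
|---|---|---|---|---|---|
| 2 | $\infty$ | 0.500 | 0.622 | 0.731 | 0.881 |
| 2 | 2 | 0.618 | 0.727 | 0.815 | 0.923 |
| 3 | $\infty$ | 0.333 | 0.452 | 0.576 | 0.787 |
| 3 | 2 | 0.457 | 0.582 | 0.696 | 0.862 |

*Table I. Critical packet rate per link for $2a=1$, computed from (4).*

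For a scalar correction and a lossless sensor link, the allocation problem can be solved exactly on every finite horizon, also for unequal links. A *chain* is a possibly empty set of packets that is totally ordered by $\prec$.

**Proposition 10.** *Let $\nu=\infty$ and $V=R_1=\dots=R_m=\mathbb R$. Let $Z$ be the expected number of chains of delivered packets with stamps in $[0,T]$. Then $\min\mathbb E\,e(T)^2=z^2/Z$.*

*Proof.* Take $z=1$. Write $dv$ for the measure that equals $\lambda_i\,dt$ on link $i$, restricted to $[0,T]$, and $\psi(v)=\psi_i(t)$ for $v=(i,t)$. Here $\Lambda_v\equiv1$, so Step 1 in the proof of Proposition 4 applies to all links, regardless of their rates. Iterating (9) and using (2) gives
$$\mathbb E\,\Psi(T)^2=\sum_{k\ge0}\int_{v_1\prec\dots\prec v_k}dv_1\cdots dv_k=Z .$$
The lower bound follows from (10).

Let $Z_v$ be the same sum restricted to $v\prec v_1$. Then $Z=1+\int Z_v\,dv$ and $Z_v=1+\int_{v\prec v'}Z_{v'}\,dv'$. By (9) and Fubini's theorem,
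$$\int Z_v\psi(v)\,dv=Z-1-\int(Z_v-1)\psi(v)\,dM(v),$$
and hence $\int Z_v\psi(v)\,dN(v)=Z-\Psi(T)$. The allocation $\eta(v)=Z_v\psi(v)/Z$ thus has error $\Psi(T)/Z$ and attains the bound. ∎

In contrast to the classical Hautus test, single eigenvectors do not suffice in (12). Let $A=aI$ on $\mathbb R^2$, with three scalar inputs acting in pairwise independent directions over identical links of weight $w$. One dimensional subspaces require only $2w>1$, whereas $U=\mathbb C^2$ requires $3w>2$. For $1/2<w\le2/3$, each linear functional of the state can be driven to zero in mean square by a suitable protocol, but the state cannot.

## VI. Conclusions

We derived a necessary and sufficient condition for mean square stabilizability of linear plants whose sensor and actuators are connected through independent Poisson links with constant delays. The condition accounts for all protocols, and each actuator link enters it through the explicit weight (4). With positive delays, prediction consistency in the sense of Definition 1 amounts to setting the weights of all slow links to zero. It therefore costs nothing for one actuator, but for several actuators it can raise the required packet rate by a factor arbitrarily close to their number. For nonlinear plants our result is local. Global nonlinear statements, constraints and correlated dropouts are not covered.
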